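# Exact Limits on Certifying Stability to Many Small Dataset Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is usually reviewed on one dataset and then deployed at sites that differ from it in many small ways. We determine what such a review can certify about worst-case risk. We consider a Bayesian network on $d$ binary variables, with a known graph and uniform overlap, in which every conditional distribution may shift by a factor $1+O(d^{-1/2})$. The loss is bounded and otherwise arbitrary.

For sample sizes $d^{K/2}\ll N\ll d^{(K+1)/2}$, we identify the limit of certification for each individual model and distribution as an explicit variational quantity $\Psi_K$. A polynomial-time procedure takes an untrusted estimate of the conditional loss and returns an upper bound that is valid whatever that estimate is. If the estimate is accurate, the bound is at most $\Psi_K+\epsilon$. The procedure needs the network's probability tables unless $N\gg d\log d$. For 0-1 loss, nothing below $\Psi_K-\epsilon$ can be certified, even when the estimate is perfect. This lower bound covers all procedures when $N\ll d$, and holds in the low-degree model for larger $N$.

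With unlimited computation, the worst-case risk is estimable at rate $\sqrt{d/N}$. In polynomial time, with no estimate supplied, accuracy $\epsilon$ is reached with $d^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$ records. If the total shift does not vanish, the rate is minimax and the exponent is optimal in the low-degree model.

## 1 Introduction

Before a prediction model is used in a high-stakes setting, someone must decide whether it will remain accurate in environments they have not seen. Collecting data from those environments is expensive. Subbaswamy, Adams and Saria (2021) therefore proposed *stability analysis* on the existing evaluation data: choose a conditional distribution that may shift, hold the others fixed, and estimate the worst-case risk.

Two obstacles separate this proposal from a safety certificate. First, environments differ in many mechanisms at once. Two hospitals may have slightly different policies for each of hundreds of tests, and a model can tolerate each difference while failing under their combination. Second, the analysis rests on an estimate of the conditional expected loss. The guarantee of Subbaswamy et al. assumes that this estimate converges uniformly, faster than $N^{-1/3}$. A reviewer cannot check this, and an estimate that smooths over a region of high loss makes an unsafe model look safe.

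Suppose, then, that a developer submits a model together with a description of where it makes errors. A reviewer has $N$ independent records and does not trust the description. What is the smallest bound on worst-case risk that the reviewer can verify?

The answer is a staircase in $N$. Take $d$ independent fair binary decisions, each allowed to shift by a factor $1+d^{-1/2}$, and a classifier whose error rate is 2% for every combination of decisions. Its worst-case error is 2%. As $d\to\infty$, the certifiable level is 14.6% for $1\ll N\ll\sqrt d$ and 9.3% for $\sqrt d\ll N\ll d$. For $d\ll N\ll d^{3/2}$, exhaustive search certifies 2%, but the low-degree limit is about 3.6%.

**Contributions:** In the setting of Assumption 1, we first give a formula for every step of this staircase, for every model and distribution (Section 2.2). Second, we attain it with a polynomial-time certificate that remains valid when the developer's description is wrong (Theorem 1). Third, we prove a matching lower bound for 0-1 loss, unconditionally for the first two steps and in the low-degree model for the rest (Theorem 2). Finally, we quantify the cost of estimating the worst-case risk when no description is supplied (Theorem 3).

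## 2 Methods

A record is a pair $(W,V)$ drawn from $P$, and we observe $N$ independent records. The vector $W\in\{0,1\}^d$ follows a Bayesian network with a known graph. Its coordinates are in topological order, and $Z_j$ denotes the parents of $W_j$. The dependent variables $V$ are arbitrary, as is $P(V\mid W)$. A fixed model incurs loss $\ell=\ell(W,V)\in[0,1]$, with conditional expected loss
$$\mu(w)=\mathbb E_P[\ell\mid W=w].$$

### 2.1 Defining Simultaneous Shifts

A *cell* $i=(j,z)$ is a variable together with a value of its parents. Let $D$ be the number of cells. The numbers $p_i=P(W_j=1\mid Z_j=z)$ are the *tables* of $P$.

The user chooses a proportion $1-\alpha_j$ for each variable. A shift replaces every $P(W_j\mid Z_j)$ by some
$$Q(W_j\mid Z_j)\le P(W_j\mid Z_j)/(1-\alpha_j)$$
and leaves $P(V\mid W)$ unchanged. Setting $\alpha_j=0$ fixes a mechanism. If only one $\alpha_j$ is nonzero, this is the shift of Subbaswamy et al. with $W_j$ mutable and $Z_j$ immutable.

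Each shift discards a fraction $\alpha_j$ of cell $i$. If $s_i\in[0,1]$ is the rate of $W_j=1$ in the discarded part, the new table is
$$q_i(s)=p_i+a_j(p_i-s_i),\qquad a_j=\frac{\alpha_j}{1-\alpha_j}.$$
Under Assumption 1 below, these are probabilities for all $s\in[0,1]^D$ once $d$ is large. Write $Q_s$ for the shifted distribution, so that $Q_p=P$. The **worst-case risk** is
$$R=R(P)=\max_{s\in[0,1]^D}\mathbb E_{Q_s}[\ell].$$
The objective is affine in each $s_i$, so the maximum is attained at a vertex of the cube.

### 2.2 Quantifying What Can Be Certified

The formula has two ingredients. The first is a moment problem in one dimension. For $G\sim\mathcal N(0,1)$, $m\in[0,1]$ and $\kappa\ge0$, define
$$B_K(m,\kappa)=\max\Big\{\mathbb E\,g(G+\sqrt\kappa):\ g:\mathbb R\to[0,1],\ \ \mathbb E[(g(G)-m)G^k]=0\ \text{ for } 0\le k\le K\Big\}.\tag{1}$$
This is the largest shifted risk of a loss that agrees with the constant $m$ on all moments up to order $K$.

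The second is the part of the shift budget that $s$ leaves unspent:
$$\kappa_s(w)=\sum_{j=1}^d\frac{a_j^2\,s_{(j,z_j)}\big(1-s_{(j,z_j)}\big)}{P(w_j\mid z_j)^2}.$$
It vanishes at the vertices. The **certifiable risk of order $K$** is
$$\boxed{\ \Psi_K(P)=\max_{s\in[0,1]^D}\ \mathbb E_{Q_s}\Big[B_K\big(\mu(W),\kappa_s(W)\big)\Big].\ }\tag{2}$$

Equation 2 describes a trade-off. An environment can spend part of its budget on the shift $s$, which exploits weaknesses visible in $\mu$. It can spend the rest in a random direction, where a weakness may be hidden from all moments up to order $K$.

Lemma 3 implies that $\Psi_0\ge\Psi_1\ge\dots\ge R$ and $\Psi_K\to R$. It also implies that $\Psi_K=R$ when $\mu$ takes only the values 0 and 1.

### 2.3 Certifying the Worst-Case Risk

Let $\Lambda_\kappa=\exp(\sqrt\kappa\,G-\kappa/2)$. The dual of Equation 1 is
$$B_K(m,\kappa)=\inf_{\deg\pi\le K}\Big\{m\,\mathbb E\pi(G)+\mathbb E\big(\Lambda_\kappa-\pi(G)\big)_+\Big\}.\tag{3}$$
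This resembles the quantile dual used for a single shift, with a polynomial in place of the threshold.

To transfer it to the network, define for each cell $i=(j,z)$
$$\phi_i^s(w)=\mathbf 1\{z_j=z\}\,\sqrt d\,a_j\,\frac{q_i(s)-w_j}{q_i(s)(1-q_i(s))}.$$
Let $\Phi_k^s$ be the symmetric $k$-tensor with entries $\phi^s_{i_1}\cdots\phi^s_{i_k}/k!$ when the cells belong to distinct variables, and zero otherwise. Put $\Phi_0^s=1$ and $L_s=dQ_s/dP$. For two shifts $s$ and $t$, direct calculation gives
$$\frac{dQ_t}{dQ_s}=\prod_{j=1}^d(1+u_j)=\sum_{k\ge0}e_k(u),\qquad e_k(u)=\Big\langle\Phi_k^s,\Big(\frac{t-s}{\sqrt d}\Big)^{\otimes k}\Big\rangle.\tag{4}$$
Here $u_j=(t_i-s_i)\phi_i^s/\sqrt d$ at $i=(j,z_j)$, and $e_k$ is the $k$th elementary symmetric polynomial.

The developer supplies *advice*, a function $\hat\mu:\{0,1\}^d\to[0,1]$. The reviewer evaluates Equation 2 at $\hat\mu$, then adds a penalty for correlation between the residual $\ell-\hat\mu$ and the tensors $\Phi_k^s$. The functions $c_k$ below are nearly optimal coefficients for Equation 3, constructed in Lemma 4.

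> **Algorithm 1: Stability Certificate**
>
> **Input:** tables, data split into two halves, advice $\hat\mu$, order $K$, tolerance $\epsilon_0$.
>
> 1. From simulated draws of $W$ and evaluations of $\hat\mu$, build a list $\mathcal S$ of shifts whose size is bounded independently of $d$ (Appendix D.1).
> 2. For each $s\in\mathcal S$, compute by simulation a number $\hat b_s$ within $\epsilon_0$ of $b_s=\mathbb E_{Q_s}B_K(\hat\mu,\kappa_s)$.
> 3. For each $s\in\mathcal S$ and $0\le k\le K$, average $Y_{s,k}=(\ell-\hat\mu)\,c_k(\hat\mu,\kappa_s)\,L_s\Phi_k^s$ over each half. Set $\hat\rho_{s,k}=|\langle\bar Y^{(1)}_{s,k},\bar Y^{(2)}_{s,k}\rangle|^{1/2}$.
>
> **Result:** $\hat U=4\epsilon_0+\max_{s\in\mathcal S}\big\{\hat b_s+\sum_{k=0}^K(D/d)^{k/2}\hat\rho_{s,k}\big\}$.

## 3 Results

### 3.1 Theoretical Results

All results use the following assumption.

**Assumption 1.** There are constants $\tau,\bar a>0$ such that (a) $P(W_j=b,Z_j=z)\ge\tau$ for all $j,b,z$, and (b) $a_j\le\bar a/\sqrt d$ for all $j$.

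**Remark 1 (Interpreting Assumption 1).** Part (a) is an overlap condition. It bounds the number of parents, so $D\le d/\tau$, but it does not restrict the depth or treewidth of the graph.

Part (b) sets the scale at which many simultaneous shifts matter and can still be studied from one dataset. If $\sum_j a_j^2\to0$, every shift is negligible in total variation (Lemma 1). Conversely, suppose that all $a_j=a\le\tau$ and $a^2d\gg\log N$. Azuma's inequality applied to $\sum_j(W_j-p_{(j,Z_j)})$ then shows that $Q_0$ concentrates on a set which the data miss with high probability.

We let $d\to\infty$ with $\tau,\bar a,K,\epsilon$ fixed, and write $x\ll y$ for $x/y\to0$. Constants and $o(1)$ terms are uniform over the graph, distribution, model and advice. The tables are *available* if they are known or if $N\gg d\log d$. In the latter case we estimate them on a separate part of the data. Running time counts real arithmetic operations and evaluations of $\hat\mu$.

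**Theorem 1 (Attaining the certifiable risk).** *Fix $K\ge0$ and $\epsilon>0$. There is $\delta>0$ with the following property. Suppose that $N\gg d^{K/2}$, that the tables are available, and that $\hat\mu$ is chosen independently of the data. Then Algorithm 1 with $\epsilon_0=\epsilon/8$ runs in time polynomial in $d$ and $N$, and with probability $1-o(1)$:*

*(a) $\hat U\ge R$, whatever $\hat\mu$ is;*

*(b) $\hat U\le\Psi_K+\epsilon$ if $\|\hat\mu-\mu\|_{L^2(P)}\le\delta$.*

Validity thus requires no accuracy from the nuisance estimate, and part (b) requires no convergence rate.

For the converse, say that a statistic has *order $r$* if it is a sum of square-integrable terms, each depending on the $W$'s of all records and the $V$'s of at most $r$ records. Every polynomial of degree $r$ in the losses has order $r$, even if its coefficients are arbitrary functions of the $W$'s. Algorithm 1 uses the $V$'s only through a bounded number of statistics of order 2.

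**Theorem 2 (Matching lower bound).** *Let $\ell\in\{0,1\}$, and fix $K\ge0$ and $\epsilon>0$. For all large $d$ and every $P$, there is a random distribution $\tilde P$ with the same law of $W$ such that*
$$R(\tilde P)\ge\Psi_K(P)-\epsilon\quad\text{always},$$
*and every statistic $F$ of order $r$ satisfies*
$$\big|\mathbb E\,\mathbb E_{\tilde P^N}F-\mathbb E_{P^N}F\big|^2\le\operatorname{Var}_{P^N}(F)\sum_{n=1}^r\left(\frac{C\,N\,n^{(K-1)/2}}{d^{(K+1)/2}}\right)^n.\tag{5}$$

*In particular, let $K\in\{0,1\}$ and $N\ll d^{(K+1)/2}$. Let $U$ be any upper confidence bound for $R$ with coverage $1-\eta$ under all distributions with these tables. Then*
$$P^N\big(U<\Psi_K(P)-\epsilon\big)\le\eta+o(1),$$
*even if $U$ was designed with knowledge of $P$.*

**Remark 2 (The case $K\ge2$).** A valid procedure that certifies less than $\Psi_K-\epsilon$ under $P$ must distinguish $P$ from $\tilde P$. By Equation 5, no statistic of order $r$ separates them by a constant fraction of its standard deviation while $r^{(K-1)/2}\ll d^{(K+1)/2}/N$. This is what we mean by a lower bound in the low-degree model. Such bounds are standard evidence of computational hardness (Hopkins, 2018; Brennan et al., 2021). They do not prove hardness for all polynomial-time algorithms.

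We next remove the advice.

**Theorem 3 (Estimation without advice).** *For all large $d$, the following hold, with constants that do not depend on $K$.*

*(a) An exponential-time estimator, using estimated tables, satisfies $|\hat R-R|\le C\sqrt{d/N}$ with probability at least $0.95$.*

*(b) Fix $K\ge2$ and let $N\gg d^{(K+1)/2}$. A polynomial-time algorithm, using estimated tables, returns a number $\hat R$ and a shift $\hat s$. With probability $1-o(1)$, both $\hat R$ and $\mathbb E_{Q_{\hat s}}\ell$ are within $C^K/\sqrt{K!}$ of $R$.*

*(c) Suppose also that $\sum_ja_j^2$ is at least a positive constant, and fix any tables. For $N\ge d$, every estimator has error at least $c\sqrt{d/N}$ with probability at least $1/3$ under some conditional law of a 0-1 loss. Moreover, if $\mu\equiv1/2$, then $\Psi_K-R\ge c^K/\sqrt{K!}$ for all $K\ge1$.*

Combining parts (b) and (c) with Theorem 2, on every such network the sample size for accuracy $\epsilon$ is
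$$d^{\,(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}.$$
Here $d\to\infty$ first and then $\epsilon\to0$. This size suffices in polynomial time and is necessary in the low-degree model. With unlimited computation, $O(d/\epsilon^2)$ records suffice.

### 3.2 Worked Examples

Let the $W_j$ be independent fair bits and $a_j=d^{-1/2}$, so that $\kappa_s\le1$.

**A stable model.** If $\mu\equiv m$, then $R=m$ and $\Psi_K=B_K(m,1)$. A polynomial that interpolates $\Lambda_1$ at $K+1$ points crosses it exactly at those points. By Equation 3, the indicator of the set where $\Lambda_1$ is larger is optimal whenever it meets the moment constraints. Solving these constraints numerically for $m=0.02$ gives:

| $K$ | Sample size | Optimal set | $\Psi_K$ |
|---|---|---|---|
| 0 | $1\ll N\ll d^{1/2}$ | right tail | 0.146 |
| 1 | $d^{1/2}\ll N\ll d$ | both tails | 0.093 |
| 2 | $d\ll N\ll d^{3/2}$ | an interval and the right tail | 0.036 |

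**A model sensitive to the total number of tests.** Let $\mu(w)=f\big(d^{-1/2}\sum_j(2w_j-1)\big)$ with $f$ continuous. Put $x=d^{-1}\sum_j(1-2s_j)$. Then $\kappa_s\le1-x^2$, with equality for constant $s$. The central limit theorem gives
$$R\to\max_{|x|\le1}\mathbb Ef(G+x),\qquad \Psi_K\to\max_{|x|\le1}\mathbb E\,B_K\big(f(G+x),1-x^2\big).$$
The visible shift uses $x^2$ of the budget, and the hidden shift uses the remainder.

## 4 Related Work

**Evaluating robustness:** Subbaswamy et al. (2021) treat one conditional shift. Li et al. (2024) treat marginal subpopulation shifts, with finite-sample guarantees that depend on the error of the fitted conditional loss. The closest work on simultaneous shifts is Thams et al. (2022). They use parametric shifts and optimize a second-order Taylor approximation, whose error need not be small when the total shift is of constant size. Our uncertainty set is a credal network, and inference in such networks is NP-hard in general (Mauá et al., 2013).

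**Moment problems and learning:** Equation 1 is an instance of Markov's moment problem (Krein and Nudelman, 1977). The case $K=0$ is the randomized smoothing bound of Cohen et al. (2019), which Mohapatra et al. (2020) refine with derivative information. Duality between polynomial approximation and moment matching underlies lower bounds for agnostic learning (Dachman-Soled et al., 2015; Diakonikolas et al., 2021). Hiding a moment-matched signal in a random direction follows Diakonikolas et al. (2017). Those lower bounds use a product reference distribution. Ours plants a signal on top of an arbitrary $\mu$ under dependent covariates, and is matched instance by instance.

**Certification and verification:** Deducing hardness of certification from an undetectable planted instance follows Bandeira et al. (2020). Moitra and Wein (2023) study exact constants for efficient testing in the spiked Wigner model. Verification of untrusted learners was formalized by Goldwasser et al. (2021). Our residual checks are related to multicalibration (Hébert-Johnson et al., 2018).

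**Algorithmic tools:** Our list of shifts comes from a weak regularity argument in the style of Frieze and Kannan (1999). Estimating the norm of a moment from fewer samples than its dimension follows Kong and Valiant (2018). Damian et al. (2025) use unfolded moment tensors to find relevant subspaces in Gaussian models. To our knowledge, Equation 2 and the matching theorems for it are new.

## 5 Conclusion

In binary networks with overlap, one dataset can certify stability to small shifts in all mechanisms at once, without trusting a model of the conditional loss. Equation 2 gives the attainable level. It is optimal for 0-1 loss, in the low-degree sense once $N\gg d$. The results are asymptotic, and some constants come from compactness, so a practical implementation will need further work. Continuous parents and rare decisions also remain open.

## Appendix A: Moment Bounds

Throughout, $d$ is large and tensor norms are Euclidean. Constants $c,C$ may change between lines. In Appendices A and C they depend only on $\tau,\bar a$ unless indicated. In Appendices D and E they may also depend on $K,\epsilon$.

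Assumption 1 gives $|\phi_i^s|\le C$, $|u_j|\le C/\sqrt d$ and $\kappa_s\le\bar\kappa:=\bar a^2/(4\tau^2)$. Put $S=\sum_ju_j$ and $\zeta_i=(\phi_i^p)^2$. Then
$$\kappa_s=\frac1d\sum_i\zeta_is_i(1-s_i),\qquad\sum_ju_j^2=\frac1d\sum_i\zeta_i(t_i-s_i)^2+O(d^{-1/2}).\tag{6}$$
Expanding the logarithm gives, uniformly for complex $x$ in a bounded set,
$$\prod_j(1+xu_j)=\exp\Big(xS-\tfrac{x^2}2\sum_ju_j^2+O(d^{-1/2})\Big).\tag{7}$$

**Lemma 1.** *Let $Q,Q'$ be networks on the given graph with tables $q,q'$ in $[\tau/2,1-\tau/2]$. For $n\in\{2,4\}$,*
$$\mathbb E_Q(dQ'/dQ)^n\le\exp(C\|q-q'\|^2).$$

*Proof.* The $j$th factor of the likelihood ratio has conditional mean 1 given $W_{<j}$. It differs from 1 by at most $C\max_z|q_{(j,z)}-q'_{(j,z)}|$. Its conditional $n$th moment is therefore at most $1+C\max_z|q_{(j,z)}-q'_{(j,z)}|^2$. Multiply these bounds. ∎

Call a network *nearby* if its tables are within $C/\sqrt d$ of $p$ in every cell. Every $Q_s$ is nearby.

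**Lemma 2.** *For every nearby $Q$, shift $s$, $k$-tensor $T$ and function $f$,*
$$\|\langle\Phi_k^s,T\rangle\|_{L^2(Q)}\le\frac{C^k}{\sqrt{k!}}\|T\|,\qquad\|\mathbb E_Q[f\Phi_k^s]\|\le\frac{C^k}{\sqrt{k!}}\|f\|_{L^2(Q)}.$$
*If $P'$ has tables within $d^{-1/2}$ of $p$, then also*
$$\mathbb E_{P'}\big[L_s^2\langle\Phi_k^s,T\rangle^2\big]\le C^{k+1}\|T\|^2.\tag{8}$$

*Proof.* Symmetrizing $T$ gives $\langle\Phi_k^s,T\rangle=\sum_Ib_I\prod_{i\in I}\phi_i^s$ with $\|b\|^2\le\|T\|^2/k!$. Here $I$ ranges over sets of $k$ cells from distinct variables. We show by induction that any such sum has norm at most $C^k\|b\|$.

Group the terms by their last cell $i=(j,z)$. The sum becomes $\sum_i\phi_i^sF_i$, where $F_i$ is a sum of the same kind, of degree $k-1$, depending only on $W_{<j}$. Let $\bar\phi_i=\mathbb E_Q[\phi_i^s\mid W_{<j}]$, so that $|\bar\phi_i|\le C/\sqrt d$.

The sum $\sum_i(\phi_i^s-\bar\phi_i)F_i$ is a martingale in $j$ with one active cell per step. Its norm is at most $C(\sum_i\|F_i\|_2^2)^{1/2}$. The remainder has norm at most $Cd^{-1/2}\sum_i\|F_i\|_2$, which obeys the same bound because $D\le d/\tau$. This completes the induction. The second inequality follows by duality.

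For Equation 8, write $L_s^2P'=\prod_j(1+u_j)^2P'(w_j\mid z_j)$, with $u$ taken for the pair $(p,s)$. Each factor sums over $w_j$ to $1+O(1/d)$. Normalizing the factors gives a nearby network $Q'$ with $L_s^2P'\le CQ'$. Apply the first inequality under $Q'$. ∎

## Appendix B: The Gaussian Moment Problem

**Lemma 3.** *The maximum in Equation 1 is attained, and Equation 3 holds. The function $B_K$ is continuous, and nondecreasing in $\kappa$. With $n=K+1$,*
$$\min(m,1-m)\,e^{-\kappa/2-4n}\Big(\frac\kappa n\Big)^{n/2}\le B_K(m,\kappa)-m\le\Big(m(1-m)\sum_{k\ge n}\frac{\kappa^k}{k!}\Big)^{1/2}.$$

*Proof.* We have $\mathbb Eg(G+\sqrt\kappa)=\mathbb E[g\Lambda_\kappa]$, and $\{0\le g\le1\}$ is weakly compact in Gaussian $L^2$. This gives attainment. Sion's minimax theorem applied to $\mathbb E[g\Lambda_\kappa-(g-m)\pi]$ gives Equation 3.

For the upper bound, use the Hermite expansion $\Lambda_\kappa=\sum_k\kappa^{k/2}\mathrm{He}_k(G)/k!$. The function $g-m$ is orthogonal to the terms with $k\le K$ and has variance at most $m(1-m)$. Apply Cauchy–Schwarz.

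By Equation 3, $B_K$ is concave in $m$. The upper bound and $B_K\ge m$ give continuity at $m=0,1$. Also $|B_K(m,\kappa)-B_K(m,\kappa')|\le\mathbb E|\Lambda_\kappa-\Lambda_{\kappa'}|$, so $B_K$ is jointly continuous.

If $g$ is feasible and $\rho\in[0,1]$, then $y\mapsto\mathbb Eg(\rho y+\sqrt{1-\rho^2}\,G)$ is feasible. Its value at $\kappa$ equals the value of $g$ at $\rho^2\kappa$. This proves monotonicity.

For the lower bound, the objective in Equation 3 is at least $m+\min(m,1-m)\mathbb E|\Lambda_\kappa-\pi|$. The $n$th forward difference with step $n^{-1/2}$ annihilates $\pi$. On $[0,1]$, the same difference of $\Lambda_\kappa$ is at least $e^{-\kappa/2}(\kappa/n)^{n/2}$. Integrating over $[0,1]$ gives
$$2^n\int_0^{1+\sqrt n}|\Lambda_\kappa-\pi|\,dy\ge e^{-\kappa/2}(\kappa/n)^{n/2}.$$
The Gaussian density is at least $e^{-3n}$ on this range. ∎

Define $h_k$ by $\sum_kx^kh_k(y,\kappa)=e^{xy-x^2\kappa/2}$, and put
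$$\Upsilon(c;m,\kappa)=mc_0+\mathbb E\Big(\Lambda_\kappa-\sum_{k=0}^Kc_kh_k(\sqrt\kappa G,\kappa)\Big)_+.$$

**Lemma 4.** *Fix $\epsilon_0>0$ and work on $[0,1]\times[0,\bar\kappa]$.*

*(a) There are polynomials $c_0,\dots,c_K$ in $(m,\kappa)$ with $\Upsilon(c(m,\kappa);m,\kappa)\le B_K(m,\kappa)+\epsilon_0$ everywhere.*

*(b) On $\mathcal C=\{B_K\ge m+\epsilon_0\}$, the quantities $m$, $1-m$ and $\kappa$ are bounded away from zero. There are $\beta>0$ and finitely many real trigonometric sums $g(y)=\sum_lb_le^{\mathrm i\omega_ly}$ such that, for each $(m,\kappa)\in\mathcal C$, one of them satisfies*
$$\beta\le m+g\le1-\beta,\qquad\mathbb E[g(G)G^k]=0\quad(0\le k\le K),$$
$$m+\mathbb Eg(G+\sqrt\kappa)\ge B_K(m,\kappa)-\epsilon_0.$$

*Proof.* (a) Since $h_k(\sqrt\kappa G,\kappa)=\kappa^{k/2}\mathrm{He}_k(G)/k!$, Equation 3 gives $\inf_c\Upsilon=B_K$ for $\kappa>0$. At $\kappa=0$, take $c_0=1$. By continuity, each point has a neighborhood on which a single vector $c$ is within $\epsilon_0/2$ of optimal. Combine these vectors by a partition of unity, using convexity of $\Upsilon$ in $c$. Then approximate uniformly by polynomials.

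(b) The first claim follows from Lemma 3. Fix $(m,\kappa)\in\mathcal C$ and an optimizer $g^*$ of Equation 1. Multiply $g^*-m$ by a factor slightly below 1, so that the range and value conditions hold with slack.

Restrict this function to a long symmetric interval, extend it periodically, and take Fejér means. These are trigonometric sums with the same range bounds, and they approximate it arbitrarily well in Gaussian $L^2$.

The map $g\mapsto(\mathbb E[gG^k])_{k\le K}$ sends real trigonometric sums onto $\mathbb R^{K+1}$, since no nonzero polynomial is orthogonal to all of them. A fixed right inverse therefore removes the remaining moment errors with an arbitrarily small uniform correction. The resulting $g$ works on a neighborhood of $(m,\kappa)$, and compactness finishes the proof. ∎

## Appendix C: Reducing to a Bounded List of Shifts

Let $T_k(f)$ be $\mathbb E_P[f\Phi_k^p]$, arranged as a $D\times D^{k-1}$ matrix, and put
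$$M_J(f)=\sum_{k=1}^JT_k(f)T_k(f)^\top.$$
Lemma 2 gives $\operatorname{tr}M_J(f)\le C\|f\|_\infty^2$.

**Lemma 5.** *For all shifts $s,t$ and $J\ge1$,*
$$|\mathbb E_{Q_t}f-\mathbb E_{Q_s}f|\le C_J\sqrt{(t-s)^\top M_J(f)(t-s)/d}+\frac{C^J}{\sqrt{J!}}\|f\|_\infty.$$

*Proof.* By Equation 4, $\mathbb E_{Q_t}f=\sum_k\langle T_k(f),y_t^{\otimes k}\rangle$, where $y_t=(t-p)/\sqrt d$ has norm at most $C$. Lemma 2 bounds the terms with $k>J$. For $k\le J$, replace $y_t$ by $y_s$ one factor at a time. By symmetry, each replacement changes the term by at most $C^{k-1}\|T_k(f)^\top(y_t-y_s)\|$. ∎

**Lemma 6.** *Let $M\succeq0$ have trace at most $C_0$, and let $\hat M$ be symmetric with $\|\hat M-M\|_{\rm op}\le\gamma$. From $\hat M$ one can compute in polynomial time a list $\mathcal S\subset[0,1]^D$, of size bounded in terms of $C_0$ and $\gamma$, with the following property. For every $t\in[0,1]^D$ there is $s\in\mathcal S$ such that*
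$$y^\top My\le4\gamma D\quad\text{for both }y=t-s\text{ and }y=\big((1-2s_i)(t_i-s_i)\big)_i.\tag{9}$$

*Proof.* Let $v^1,\dots,v^n$ be the orthonormal eigenvectors of $\hat M$ with eigenvalues above $2\gamma$. Weyl's inequality gives $n\le C_0/\gamma$.

Fix $\beta>0$. Form $\tilde v^l$ by setting entries of magnitude above $1/(\beta\sqrt D)$ to zero and rounding the others toward zero to multiples of $\beta/\sqrt D$. Then $\|v^l-\tilde v^l\|_1\le2\beta\sqrt D$ and $\|\tilde v^l\|_1\le\sqrt D$.

Group the cells by the value of $(\tilde v_i^1,\dots,\tilde v_i^n)$. There are boundedly many groups. Let $\mathcal S$ consist of the vectors that are constant on groups, with values in a $\beta$-grid of $[0,1]$.

Given $t$, obtain $s$ by rounding its group means to the grid. Both vectors $y$ have entries in $[-1,1]$ and group means of magnitude at most $\beta$. Hence $|\langle v^l,y\rangle|\le3\beta\sqrt D$, and
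$$y^\top My\le3\gamma D+9n(C_0+\gamma)\beta^2D.$$
Choose $\beta$ small enough. ∎

## Appendix D: Proof of Theorem 1

Assume that the tables are known until Section D.4.

### D.1 The List

For an integer $J$ chosen below, set
$$M=\frac1d\mathbb E_P[\zeta\zeta^\top]+\sum_{b,n=0}^JD^{-n}\sum_{i_1,\dots,i_n}M_J\big(\hat\mu^b\zeta_{i_1}\cdots\zeta_{i_n}\big).$$
Its trace is at most $C_J$. The map $f\mapsto y^\top M_J(f)y$ is a nonnegative quadratic form. Equation 6 and convexity therefore give, for every $s$ and all $b,n\le J$,
$$y^\top M_J(\hat\mu^b\kappa_s^n)y\le(D/d)^{2n}\,y^\top My.$$

By Lemma 5, we can choose $\gamma_J\le1/J$ so that Equation 9 with $\gamma=\gamma_J$ implies
$$\big|\mathbb E_{Q_{s+x(t-s)}}[\hat\mu^b\kappa_s^n]-\mathbb E_{Q_s}[\hat\mu^b\kappa_s^n]\big|\le\frac1J+\frac{C^J}{\sqrt{J!}}\bar\kappa^n\tag{10}$$
for all $x\in[0,1]$ and $b,n\le J$.

The matrix $M$ is built from polynomially many expectations of bounded, evaluable functions of $W$. Polynomially many simulated draws thus give a symmetric $\hat M$ with $\|\hat M-M\|_{\rm op}\le\gamma_J$ with probability $1-o(1)$. Step 1 of the algorithm applies Lemma 6 to $\hat M$.

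### D.2 The Unspent Part of a Shift Is Gaussian

**Proposition 7.** *There are $J$ and $d_0$, depending only on $K,\epsilon_0,\tau,\bar a$, with the following property. Let $d\ge d_0$, let $t\in\{0,1\}^D$, and let $s$ satisfy Equation 9 with $\gamma=\gamma_J$. Put $L=dQ_t/dQ_s$ and $H=\sum_{k=0}^Kc_k(\hat\mu,\kappa_s)e_k(u)$. Then*
$$\mathbb E_{Q_s}\big[\hat\mu H+(L-H)_+\big]\le b_s+2\epsilon_0.$$

*Proof.* Otherwise there is a sequence of counterexamples with $J,d\to\infty$. Since $t_i\in\{0,1\}$,
$$(t_i-s_i)^2=s_i(1-s_i)+y_i,\qquad y_i=(1-2s_i)(t_i-s_i).$$
Equation 6 then gives $\sum_ju_j^2=\kappa_s+\langle\zeta,y\rangle/d+o(1)$. By Equation 9,
$$\mathbb E_P(\langle\zeta,y\rangle/d)^2\le y^\top My/d\le C\gamma_J\to0.$$
Lemma 1 and Cauchy–Schwarz show that $\sum_ju_j^2-\kappa_s\to0$ in $Q_s$-probability.

Under $Q_s$, the sum $S$ is a martingale with bounded variance. Pass to a subsequence on which $(\hat\mu,\kappa_s,S)$ converges in law to some $(m,\kappa,S_\infty)$. By Equation 7 and Cauchy's coefficient formula, we have jointly
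$$\prod_j(1+xu_j)\Rightarrow e^{xS_\infty-x^2\kappa/2},\qquad e_k(u)\Rightarrow h_k(S_\infty,\kappa).$$
For $x\in[0,1]$, the product equals $dQ_{s+x(t-s)}/dQ_s$. All these variables are bounded in $L^2$ by Lemmas 1 and 2, so they are uniformly integrable.

Taking limits in Equation 10 gives
$$\mathbb E\big[m^b\kappa^n\big(e^{xS_\infty-x^2\kappa/2}-1\big)\big]=0\qquad\text{for all }b,n\ge0\text{ and }x\in[0,1].$$
The pair $(m,\kappa)$ is bounded. Hence, almost surely, $\mathbb E[e^{xS_\infty}\mid m,\kappa]=e^{x^2\kappa/2}$ for all rational $x\in[0,1]$. A Laplace transform on an interval determines the distribution, so $S_\infty\mid(m,\kappa)\sim\mathcal N(0,\kappa)$.

The left side of the claimed inequality therefore converges to $\mathbb E\Upsilon(c(m,\kappa);m,\kappa)$. By Lemma 4(a), this is at most $\mathbb EB_K(m,\kappa)+\epsilon_0=\lim b_s+\epsilon_0$, a contradiction. ∎

### D.3 Validity and Tightness

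Let $t$ be a vertex attaining $R$, and let $s\in\mathcal S$ satisfy Equation 9. Since $0\le\mu\le1$,
$$\mu L\le(\mu-\hat\mu)H+\hat\mu H+(L-H)_+.$$
Write $\rho_{s,k}=\|\mathbb E_PY_{s,k}\|$. Take expectations under $Q_s$, and use Equation 4, the bound $\|t-s\|^2\le D$ and Proposition 7:
$$R\le\max_{s\in\mathcal S}\Big\{b_s+\sum_{k=0}^K(D/d)^{k/2}\rho_{s,k}\Big\}+2\epsilon_0.\tag{11}$$

Fix $s,k$, and write the two averages as $T+E_1$ and $T+E_2$, where $T=\mathbb E_PY_{s,k}$. Equation 8 gives $\|T\|\le C$ and $\operatorname{Cov}(E_1),\operatorname{Cov}(E_2)\preceq(C/N)I$. The errors are independent and centered, so
$$\mathbb E\big(\langle T+E_1,T+E_2\rangle-\|T\|^2\big)^2\le\frac CN+\frac{CD^k}{N^2}=o(1).$$
The list has bounded size. Thus $\max_{s,k}|\hat\rho_{s,k}-\rho_{s,k}|\to0$ in probability, and Equation 11 proves part (a).

For part (b), Lemmas 2 and 1 give
$$\rho_{s,k}\le C\|\hat\mu-\mu\|_{L^2(Q_s)}\le C\|\hat\mu-\mu\|_{L^2(P)}^{1/2}\le C\sqrt\delta.$$
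Since $B_K$ is uniformly continuous, a small enough $\delta$ makes the maximum in Equation 11 at most $\Psi_K+\epsilon_0$. Hence $\hat U\le\Psi_K+6\epsilon_0+o_P(1)$.

All tensors have polynomially many entries, so the running time is polynomial.

### D.4 Estimated Tables

If $N\gg d\log d$, empirical frequencies satisfy $\|\hat p-p\|_\infty=o(d^{-1/2})$ with probability $1-o(1)$. Condition on such tables. Let $\hat P$ have tables $\hat p$ and the same law of $V$ given $W$. Lemma 1 gives $\|dP/d\hat P-1\|_{L^2(\hat P)}=o(1)$. In particular, $\hat P$ satisfies Assumption 1 with $\tau/2$.

Run the preceding argument for $\hat P$. The data come from $P$, but Equation 8 still bounds their covariance. With Cauchy–Schwarz, it also gives $\|\mathbb E_PY_{s,k}-\mathbb E_{\hat P}Y_{s,k}\|=o(1)$.

Finally, uniformly in $s$, the two versions of $Q_s$ are within $o(1)$ in total variation, and the two versions of $\kappa_s$ differ by $o(1)$. Therefore $R$, $\Psi_K$ and $\|\hat\mu-\mu\|_2$ each change by $o(1)$, which the remaining slack absorbs. ∎

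## Appendix E: Proof of Theorem 2

Let $s$ attain the maximum in Equation 2. Draw $t_i\sim\mathrm{Bernoulli}(s_i)$ independently. For fixed $w$, the variables $u_j$ of Equation 4 are then independent and centered. By Equation 6,
$$\sum_j\mathbb E_tu_j^2=\kappa_s(w)+O(d^{-1/2}).\tag{12}$$

### E.1 Planting a Weakness

Apply Lemma 4(b) with $\epsilon_0=\epsilon/4$, and abbreviate $\kappa=\kappa_s(w)$. If $(\mu(w),\kappa)\notin\mathcal C$, put $\Delta_t(w)=0$. Otherwise choose a corresponding $g(y)=\sum_lb_le^{\mathrm i\omega_ly}$, independently of $t$, and put
$$\Delta_t(w)=\sum_lb_le^{-\omega_l^2/2}\prod_j\Big(1+\frac{\mathrm i\omega_lu_j}{\sqrt\kappa}\Big).$$
This is real by conjugate symmetry. It has two useful properties.

First, its low-degree terms vanish exactly. Expanding the products gives $\Delta_t=\sum_k\theta_k(w)e_k(u)$, where
$$\theta_k=\kappa^{-k/2}\sum_lb_l(\mathrm i\omega_l)^ke^{-\omega_l^2/2}=\kappa^{-k/2}\,\mathbb Eg^{(k)}(G)=\kappa^{-k/2}\,\mathbb E[g(G)\mathrm{He}_k(G)].$$
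Thus $\theta_k=0$ for $k\le K$, and $|\theta_k|\le C^k$ for $k>K$.

Second, it is bounded and close to $g$. The inequality $|1+\mathrm ix|\le e^{x^2/2}$ gives $|\Delta_t|\le C$, and Equation 7 gives
$$|\Delta_t-g(S/\sqrt\kappa)|\le C\Big|\sum_ju_j^2-\kappa\Big|+Cd^{-1/2}.$$
Since $u_j^2\le C/d$, Equation 12 and Hoeffding's inequality show that, for every $w$,
$$\Pr\nolimits_t\big(\mu(w)+\Delta_t(w)\notin[0,1]\big)\le2e^{-cd}.\tag{13}$$

Let $\bar\Delta_t=\Delta_t\mathbf 1\{\mu+\Delta_t\in[0,1]\}$, and define
$$d\tilde P_t=(1+\lambda_t)\,dP,\qquad\lambda_t=\frac{\bar\Delta_t\,(\ell-\mu)}{\mu(1-\mu)},$$
with $\lambda_t=0$ where $\bar\Delta_t=0$. Because $\ell$ is binary, $1+\lambda_t\ge0$. Also $\mathbb E_P[\lambda_t\mid W]=0$. So $\tilde P_t$ is a distribution with the same law of $W$, and its conditional loss is $\mu+\bar\Delta_t$.

### E.2 The Planted Risk

Let $L=dQ_t/dQ_s$. For fixed $w$, independence gives $\mathbb E_tL=1$ and $\mathbb E_tL^2\le C$. For bounded complex $x$, Equation 12 also gives
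$$\mathbb E_t\Big[L\prod_j(1+xu_j)\Big]=\prod_j(1+x\,\mathbb E_tu_j^2)=e^{x\kappa}+O(d^{-1/2}).$$
Taking $x=\mathrm i\omega_l/\sqrt\kappa$ shows that $\mathbb E_t[L\Delta_t]=\mathbb Eg(G+\sqrt\kappa)+o(1)$ on $\mathcal C$. By Equation 13, replacing $\Delta_t$ with $\bar\Delta_t$ costs $o(1)$. Off $\mathcal C$, we have $\mu\ge B_K(\mu,\kappa)-\epsilon_0$. Averaging over $w\sim Q_s$ yields
$$\mathbb E_t\,\mathbb E_{Q_t}[\mu+\bar\Delta_t]\ge\Psi_K-\epsilon_0-o(1)\ge\Psi_K-\epsilon/2.$$

The inner expectation lies in $[0,1]$. Hence the event
$$\mathcal E=\{t:\mathbb E_{Q_t}[\mu+\bar\Delta_t]\ge\Psi_K-\epsilon\}$$
has probability at least a constant $c>0$. Let $\tilde P=\tilde P_t$, with $t$ conditioned on $\mathcal E$. Then $R(\tilde P)\ge\Psi_K-\epsilon$ always.

### E.3 Indistinguishability

Put $\psi(t,t')=\mathbb E_P[\lambda_t\lambda_{t'}]$. We claim that, for independent unconditioned $t,t'$ and every integer $n\ge1$,
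$$\|\psi\|_{L^n}\le C(n/d)^{(K+1)/2}.\tag{14}$$
Since $|\psi|\le C$, it suffices to treat $2\le n\le cd$.

Fix $t'$ and put $f=\bar\Delta_{t'}/(\mu(1-\mu))$, so that $|f|\le C$ and $\psi=\mathbb E_P[f\bar\Delta_t]$. By Equation 4,
$$\mathbb E_P[f\Delta_t]=\sum_{k>K}d^{-k/2}\big\langle\mathbb E_P[f\theta_k\Phi_k^s],(t-s)^{\otimes k}\big\rangle.$$
The $k$th term is a homogeneous multilinear polynomial in the variables $t_i-s_i$. By Lemma 2, its coefficient vector has norm at most $(C/\sqrt d)^k$.

Bonami's inequality states that a degree-$k$ polynomial in independent uniform signs has $L^n$ norm at most $(n-1)^{k/2}$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Each $t_i-s_i$ is centered and lies in $[-1,1]$, so it is the conditional expectation of a uniform sign, independently across $i$. By Jensen's inequality, the $k$th term has $L^n$ norm at most $(Cn/d)^{k/2}$. For $n\le cd$, these bounds sum geometrically to $C(n/d)^{(K+1)/2}$.

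The difference $|\mathbb E_P[f(\Delta_t-\bar\Delta_t)]|$ is bounded, and its mean is at most $Ce^{-cd}$ by Equation 13. Its $L^n$ norm is therefore at most $Ce^{-cd/n}\le C'(n/d)^{(K+1)/2}$. This proves Equation 14. Conditioning $t$ and $t'$ on $\mathcal E$ changes only the constant.

For records $O_1,\dots,O_N$, the likelihood ratio of the mixture to $P^N$ is
$$\sum_{I\subseteq[N]}\mathbb E_{t\mid\mathcal E}\prod_{b\in I}\lambda_t(O_b).$$
Since $\mathbb E_P[\lambda_t\mid W]=0$, these terms are mutually orthogonal, and those with $|I|>r$ are orthogonal to every statistic of order $r$. The term indexed by $I$ has squared norm $\mathbb E\psi^{|I|}$. Cauchy–Schwarz therefore bounds the left side of Equation 5 by
$$\operatorname{Var}_{P^N}(F)\sum_{n=1}^r\binom Nn\mathbb E|\psi|^n.$$
Equation 14 and $\binom Nn\le(eN/n)^n$ give Equation 5.

Finally, every bounded statistic has order $N$. If $K\le1$ and $N\ll d^{(K+1)/2}$, the sum in Equation 5 is $o(1)$ even for $r=N$. The mixture and $P^N$ are then within $o(1)$ in total variation. The event $\{U<\Psi_K-\epsilon\}$ has probability at most $\eta$ under the mixture, which proves the last claim. ∎

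## Appendix F: Proof of Theorem 3

**Part (a).** The claim is trivial unless $N\ge Cd$. Estimate the tables on half of the data and clip them to $[\tau,1-\tau]$. With probability at least $0.99$, we have $\|\hat p-p\|^2\le Cd/N\le1$.

For each vertex $t$, let $\hat L_t$ be the likelihood ratio computed from $\hat p$. Lemma 1 and Cauchy–Schwarz give
$$|\mathbb E_P[\ell\hat L_t]-\mathbb E_{Q_t}\ell|\le C\|\hat p-p\|,\qquad\mathbb E_P\hat L_t^2\le C.$$
Split the other half into $C'D$ blocks, and take the median of the block means of $\ell\hat L_t$. For a large enough $C'$, Chebyshev's and Hoeffding's inequalities show that the median is within $C\sqrt{d/N}$ of $\mathbb E_P[\ell\hat L_t]$, except with probability $2^{-D}/100$. Return the largest median over the $2^D$ vertices.

**Part (b).** First suppose that the tables are known. For $1\le k\le K$, average $\ell\Phi_k^p$ over two disjoint parts of the data, obtaining matrices $T_k+E_1$ and $T_k+E_2$ with $T_k=T_k(\mu)$. Lemma 2 gives $\mathbb E\|E_1A^\top\|^2\le C_KD\|A\|^2/N$ for any fixed $D\times D^{k-1}$ matrix $A$, and likewise for $E_2$. By independence,
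$$\mathbb E\big\|(T_k+E_1)(T_k+E_2)^\top-T_kT_k^\top\big\|^2\le C_K\Big(\frac DN+\frac{D^{k+1}}{N^2}\Big)=o(1).$$
Summing over $k$ and symmetrizing estimates $M_K(\mu)$ consistently in operator norm.

Apply Lemma 6 with a small enough constant $\gamma$. By Lemma 5, the resulting list contains a shift with risk at least $R-2C^K/\sqrt{K!}$. Estimate the risk of each listed shift by averaging $\ell L_s$ on fresh data, and return the best shift with its estimate. The list has bounded size, so these estimates are uniformly consistent.

Since $N\gg d^{3/2}$, unknown tables are handled as in Section D.4. Enlarging $C$ gives the stated error.

**Part (c).** At $s=p$ we have $\kappa_p(w)\ge\tau\sum_ja_j^2\ge c$ for every $w$. If $\mu\equiv1/2$, then $R=1/2$, and Lemma 3 gives $\Psi_K-R\ge c^K/\sqrt{K!}$.

For the minimax bound, let $\ell$ be a fair bit independent of $W$. Apply Appendix E with $K=1$ and a small constant $\epsilon$. It gives perturbations with $\mathbb E_{Q_t}\bar\Delta_t\ge c'>0$ for all $t\in\mathcal E$.

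Multiply each $\lambda_t$ by $\vartheta=c''\sqrt{d/N}\le1$. The worst-case risk is then at least $1/2+c'\vartheta$, while $\psi$ is multiplied by $\vartheta^2$. The $\chi^2$ divergence of the mixture from $P^N$ is at most
$$\sum_{n\ge1}(CN\vartheta^2/d)^n\le1/9$$
for small $c''$, so their total variation distance is at most $1/6$. Under $P$ or one of the perturbed distributions, every estimator therefore errs by at least $c'\vartheta/2$ with probability at least $1/3$. ∎
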